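# Polarised limit Datalog: higher-order Horn clauses over better-quasi-orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce *polarised limit Datalog*, a class of higher-order constrained Horn clauses that contains initial limit Datalog and is decidable under the same assumptions on the background theory. Over better-quasi-orders and their converses it also contains the *alternating* programs, in which min-predicates take max-predicates as arguments and vice versa. These programs may have any order and any number of numeric arguments, and their closures may capture one another cyclically. For alternating programs with Presburger constraints we obtain two exact results. Over the natural numbers together with a Presburger-definable preorder W, satisfiability is decidable if and only if W is a better-quasi-order. In particular, a well-quasi-order is not enough. Over the natural numbers alone, satisfiability is complete for the fast-growing class F_{ε₀}, so Peano arithmetic proves the termination of no decision procedure for it.

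## I. Introduction

Constrained Horn clauses combine recursion with a background theory, and their higher-order version (HoCHC) is a logic for verifying functional programs [2], [3]. Over arithmetic, satisfiability is undecidable. Limit Datalog with linear arithmetic [4] restores decidability at first order by requiring each numeric predicate to be closed upwards (a *min-predicate*) or downwards (a *max-predicate*) in its one numeric argument.

Cathcart Burn, Ong, Ramsay and Wagner [1] showed that this restriction does not suffice at higher order, but does suffice when all types are *initial*. The initial restriction lets a closure that awaits a numeric argument capture only values of lower order. Their theorem covers the integers and many well-quasi-orders (WQOs), but the only property of the ordering that it uses is the definability of upsets. They ask which other types can be admitted, and they leave complexity open.

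We show that the ordering can do much more: it can keep cyclic capture decidable.

**Example I.1 (Production and prices).** Write ℕ↑ for an upward closed argument and ℕ↓ for a downward closed one. A predicate of type Cost = ℕ↑→ℕ↑→o lists the prices that suffice to buy two inputs. One of type Yield = ℕ↓→ℕ↓→o lists the attainable amounts of two outputs. Take Plant : Cost→Yield, Market : Yield→Cost and Viable : Cost→o, with clauses

```
Plant c x y   ←  c p q ∧ x + 2y + p + q ≤ 100
Market g p q  ←  g x y ∧ p + 2x ≥ 60 ∧ q + y ≥ 30
Viable c      ←  c 5 5 ∨ Viable (Market (Plant c))
```

Costs capture yields, yields capture costs, and the last clause nests them without bound. No stratification of closures by order admits this program.

### Contributions

*(i) A larger decidable class.* Polarised limit Datalog is decidable whenever the background theory is decidable and defines all upsets (Theorem III.2). It contains initial limit Datalog over every theory allowed in [1]. It also contains all alternating programs over better-quasi-orders (BQOs), such as Example I.1.

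*(ii) The exact hypothesis on the ordering.* For a Presburger-definable preorder W, alternating limit Datalog over W (with ℕ also available) is decidable if and only if W is a BQO (Theorem IV.1). It is undecidable over Rado's WQO, where initial limit Datalog is decidable.

*(iii) The exact complexity.* Alternating limit Datalog over ℕ is F_{ε₀}-complete (Theorem V.1). Consequently the finite model property behind (i) is unprovable in Peano arithmetic (Corollary V.4).

### Alternating limit Datalog

> Each *sort* is a preordered set with a declared set of *signs* from {+, −}. Predicates are upward closed in every argument that belongs to a sort. Finite sorts have both signs.
>
> A type τ₁→…→τ_r→o is a **min type** if each τ_i is a sort with sign + or a max type. It is a **max type** if each τ_i is a sort with sign − or a min type. A problem is **alternating** if each of its predicate symbols and relational variables has a min type or a max type.

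For a preorder W, let W↑ be W with sign +, and let W↓ be its converse with sign −. If W is a Presburger-definable preorder on a nonempty subset of ℤ^d, then *alternating limit Datalog over W* has Presburger constraints and the sorts W↑, W↓, ℕ↑, ℕ↓ and S = {0,1,2}. The sort S is ordered by equality.

### Finiteness from two opposite orderings

Order the closures of a given type by inclusion. Each cost is an upset of ℕ², so costs are better-quasi-ordered by *reverse* inclusion. Each cost is also a monotone function of the yields it captures. Yields are better-quasi-ordered by inclusion, so costs are too. A preorder that is a WQO in both directions has finitely many equivalence classes, so there are only finitely many costs.

The lower bounds reverse this argument. A bad array in the background order gives a long antichain of closures, which can serve as exact counter values. The difficulty is that a program needs exact counters in order to build the antichain. We break this circle by building each closure with the earlier ones as counters.

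*Outline.* Section II gives preliminaries. Section III proves decidability, Section IV the converse and Section V the complexity result. Section VI discusses related work. Two proofs are in the appendices.

## II. Technical preliminaries

### A. Limit problems

Fix a background structure 𝒜 with finitely many nonempty sorts, each with a definable preorder ≤. *Relational types* have the form τ₁→…→τ_r→o with r ≥ 0, where each τ_i is a sort or a relational type. Sorts and o have order 0, and order(τ→σ) = max(order(τ)+1, order(σ)).

Terms are built by application from variables and predicate symbols. An *atom* is a term of type o. A *definite clause* has the form

X x̄ ← φ ∧ A₁ ∧ … ∧ A_m,

where the x̄ are distinct variables, φ is a first-order formula of 𝒜 and the A_i are atoms. A *goal clause* has the head *false*. A *limit problem* Γ is a finite set of clauses that includes the *limit clause*

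X … x … ← y ≤ x ∧ X … y …

for each argument of each predicate symbol that belongs to a sort. Satisfiability refers to the standard semantics over 𝒜, as in [1].

We leave limit clauses implicit. A disjunction abbreviates several clauses. A constant argument, or a variable used at two sorts with the same carrier, abbreviates a fresh variable and an equation.

Only Theorem III.2 needs the following assumption, which is that of [1] for several sorts.

**Assumption 1.** The first-order theory of 𝒜 is decidable, and every upset of every sort is definable without parameters.

### B. Derivations

Let 𝒯 be the least set that contains the types in Γ and contains τ and σ whenever it contains τ→σ. *Closed terms* are built from predicate symbols, elements of sorts and a new constant ⊤_σ for each relational σ ∈ 𝒯. The *derivable* closed atoms form the least set that contains every atom headed by some ⊤_σ and is closed under the closed instances of the definite clauses.

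**Proposition II.1.** *Γ is unsatisfiable if and only if some closed instance of a goal clause has a true constraint and derivable atoms. If the theory of 𝒜 is decidable, unsatisfiability is semi-decidable.*

*Proof.* Derivable atoms hold in every model, reading ⊤_σ as the full relation. This gives "if".

Ong and Wagner [3] show that Γ is unsatisfiable exactly when resolution yields a goal clause whose constraint is satisfiable and whose atoms are all headed by variables. This gives semi-decidability. If no goal instance is as described, then all clauses hold when variables range over closed terms and truth means derivability. Resolution preserves this property. A goal clause of the final kind violates it, by instantiating its relational variables with ⊤. Hence Γ is satisfiable. ∎

### C. Better-quasi-orders

A sequence (x_i) is *bad* if x_i ≰ x_j for all i < j. A WQO is a preorder with no infinite bad sequence. An *ideal* is a nonempty directed downset, and it is *principal* if it has a greatest element. We use only the following properties of Nash-Williams' BQOs [5], [6].

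- **(B1)** Every BQO is a WQO. Finite preorders and (ℕ,≤) are BQOs. Being a BQO depends only on the quotient poset, and is preserved by subsets, finite products, finite disjoint unions and monotone images.
- **(B2)** The downsets of a BQO form a BQO under inclusion.
- **(B3)** A WQO whose non-principal ideals form a BQO under inclusion is a BQO [7], [8].

### D. Fast-growing complexity

We follow [11]. Put ω₁ = ω and ω_{j+1} = ω^{ω_j}. Fundamental sequences are given by (γ+ω^{β+1})[x] = γ+ω^β·(x+1) and (γ+ω^λ)[x] = γ+ω^{λ[x]} for limit λ. We also set (β+1)[x] = β.

The Hardy functions are H⁰(x) = x, H^{α+1}(x) = H^α(x+1) and H^λ(x) = H^{λ[x]}(x). They are monotone in x. Put F_α = H^{ω^α} and F_{ε₀}(x) = F_{ω_{x+1}}(x).

The *class* F_{ε₀} consists of the problems decidable in time F_{ε₀}(p(n)), where p is computable within a bound F_α with α < ε₀. The following problem is complete for it [11, §2.3.2]: given a deterministic counter machine M whose counters stay bounded by F_{ε₀}(|M|), does M halt?

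## III. Polarised limit Datalog

The declared signs are *sound* if every sort with sign + is a BQO and every sort with sign − is the converse of a BQO. A sort such as ℤ may be given no sign.

**Definition III.1.** A relational type σ *captures* τ₁,…,τ_j if some predicate symbol has type τ₁→…→τ_j→σ. Starting from a sound declaration, assign signs to the relational types in 𝒯 inductively, by two rules for each s ∈ {+,−}.

- **(S1)** If every argument type of σ has the sign opposite to s, then σ has sign s.
- **(S2)** If every type captured by σ has sign s, then σ has sign s.

The problem Γ is *polarised* if every relational type in 𝒯 receives both signs.

This condition can be checked in polynomial time.

**Theorem III.2 (Decidability).** *Under Assumption 1, satisfiability of polarised limit problems is decidable.*

Recall from [1] that a type over an arbitrary sort W and a finite sort S is *initial* if three conditions hold. It has at most one argument W. Every argument before that one has lower order than the suffix starting at W. All its relational argument types are initial.

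**Proposition III.3.** *Every initial limit Datalog problem is polarised. So is every alternating problem whose declared signs are sound.*

*Proof.* For an initial problem, we show by induction on order that every initial σ ∈ 𝒯 has both signs. If σ has no argument W, its arguments are S or initial of lower order, and (S1) applies. Otherwise, every type it captures is S or initial of lower order, and (S2) applies. A non-initial type in 𝒯 is not a suffix of a predicate type, so (S2) applies to it vacuously.

For an alternating problem, (S1) gives sign − to min types and sign + to max types, by induction. Suppose σ is a min type and not a max type. Suffixes of max types are max types, so every predicate type ending in σ is a min type. Hence all types captured by σ have sign +, and (S2) gives σ that sign too. The other case is symmetric. ∎

For closed terms of a relational type, write M ≼ M′ if, for all closed arguments Ū, derivability of the atom M Ū implies that of M′ Ū. On a sort, ≼ is ≤. Let ≈ be the induced equivalence. The next lemma is a version of Milner's context lemma [10].

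**Lemma III.4.** *In any limit problem, if M ≼ M′ and N ≼ N′ then M N ≼ M′ N′.*

*Proof.* By definition M N′ ≼ M′ N′, so it suffices to show M N ≼ M N′. If N belongs to a sort, use the limit clauses.

Otherwise we show, for every atom C with no variable other than z, that derivability of C[N/z] implies that of C[N′/z]. We use induction on the height of the derivation.

- If C is headed by ⊤, there is nothing to prove.
- If C = X C̄, consider the last clause instance. Its head variables are distinct, so we can substitute C̄ for them and keep the values of the other variables. The constraint is unaffected by z, and each premise has the form C′[N/z]. Apply the induction hypothesis and then the same clause.
- If C = z C̄, the atom N C̄ has the same instance under [N/z] and falls under the previous cases. So N (C̄[N′/z]) is derivable, and N ≼ N′ finishes the proof. ∎

**Lemma III.5.** *If a type has sign +, its closed terms form a BQO under ≼. If it has sign −, they form a BQO under ≽. If it has both signs, it has finitely many ≈-classes.*

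*Proof.* We prove the first two claims by induction on the assignment of signs. For sorts they hold by soundness.

For (S1), let P be the product of the preorders of closed terms at the argument types of σ. By Lemma III.4, the set U_M = {Ū : M Ū is derivable} is an upset of P. Moreover M ≼ M′ exactly when U_M ⊆ U_{M′}. If the converse of P is a BQO, apply (B2) to the sets U_M. If P is a BQO, apply it to their complements.

For (S2), the terms of type σ headed by a constant ⊤ are all equivalent. Those headed by X : τ₁→…→τ_j→σ are a monotone image of the product of the preorders at τ₁,…,τ_j, by Lemma III.4. There are finitely many X, so (B1) applies.

Finally, an infinite sequence of inequivalent elements in a WQO has a strictly ascending subsequence. That subsequence is bad for the converse order. ∎

A *finite model* of Γ consists of:

- a finite set C_σ for each relational σ ∈ 𝒯, where for a sort τ we put C_τ = τ;
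- application maps C_{τ→σ} × C_τ → C_σ, with the fibres of each w ↦ c·w given by formulas when τ is a sort;
- a set of true elements of C_o, and a value for each predicate symbol and each ⊤_σ.

We require that all clauses hold and that each ⊤_σ is true at all arguments.

*Proof of Theorem III.2.* Candidate finite models can be enumerated. After expanding the quantifiers over the finite sets, the requirements on a candidate form a sentence of 𝒜, which we can decide. Derivable atoms are true in any finite model, so the existence of one implies satisfiability by Proposition II.1.

Conversely, let Γ be satisfiable, and for relational σ let C_σ be the set of ≈-classes. It is finite by Lemma III.5, and application is well defined by Lemma III.4. The fibre {w : M w ≈ N} is the difference of the upsets {w : N ≼ M w} and {w : M w ⋠ N}, so it is definable. With derivability as truth, all clauses hold by Proposition II.1. This is a finite model.

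As in [1], we now search for a model and a refutation in parallel. ∎

## IV. Undecidability beyond better-quasi-orders

**Theorem IV.1 (Dichotomy).** *Let W be a Presburger-definable preorder. Satisfiability for alternating limit Datalog over W is decidable if and only if W is a BQO.*

We first allow programs to use exact counters, and show that these can be eliminated if the program defines its own numerals. We then construct numerals from bad arrays.

### A. Indexed programs

Add two *index sorts* I and J. Both are copies of ℕ ordered by equality, so they need no limit clauses. They may occur in Presburger constraints. We declare, unsoundly, that I has sign + and J has sign −.

An *indexed program* Π is an alternating set of definite clauses, with its limit clauses, such that:

- every relational variable of a clause occurs in its head;
- the index variables of a clause have sort I if its head predicate has a min type, and sort J otherwise.

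An atom is *derivable below n* if it has a derivation in which all index variables take values less than n. We apply this terminology also to conjunctions of atoms and constraints.

**Definition IV.2.** *Numerals of length N ≤ ω* in Π consist of:

- a max type I\* and a min type J\*, neither containing an index sort;
- predicates A₀ : I\*, A : J→I\*, B₀ : J\* and B : I→J\*;
- conjunctions Val_I(x,y) and Val_J(x,y) without index variables, where y is a number and x, the only relational variable, has type I\* or J\* respectively.

Put a₀ = A₀, a_{n+1} = A n, b₀ = B₀ and b_{n+1} = B n. We require:

- **(N1)** for every n, each of Val_I(a_n,y) and Val_J(b_n,y) is derivable only if y = n;
- **(N2)** for every n < N, both Val_I(a_n,n) and Val_J(b_n,n) are derivable below n.

Condition (N2) says that the nth numeral can be read using only earlier indices.

**Lemma IV.3.** *Let Π have numerals of length N and a predicate Halt : o. One can construct, primitive recursively, an alternating program Π\* without index sorts such that:*

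1. *if Halt is derivable in Π\*, it is derivable in Π;*
2. *if Halt is derivable below N in Π, it is derivable in Π\*.*

*Proof.* Replace I by I\* and J by J\* in all types. This preserves min types and max types. Translate closed terms homomorphically, with

(n : I)\* = (a_n)\* and (n : J)\* = (b_n)\*.

This is a recursion on n. It gives (n+2)\* = A (B n\*) at sort I, and (n+2)\* = B (A n\*) at sort J. Write u⁺⁺ for A (B u) or B (A u) accordingly.

Consider a clause X x̄ ← φ ∧ Ā other than a limit clause. Let ū be its index variables outside the head, and let v range over all its index variables. With a fresh predicate L and fresh numeric variables y_v, replace the clause by

```
X x̄           ←  L x̄ ν̄              for each choice of ν_i ∈ {0*, 1*}
L x̄ … u_i …   ←  L x̄ … u_i⁺⁺ …       for each i
L x̄ ū         ←  φ[y_v/v] ∧ ⋀_v Val(v, y_v) ∧ Ā
```

Here Val is chosen according to the sort of v. By the restriction on index variables, L has a min type or a max type. Add all limit clauses.

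For (1), we show that a closed atom P is derivable in Π whenever P\* is derivable in Π\*, by induction on the height of the derivation. A final limit clause is handled by the same limit clause in Π. Otherwise, follow the derivation upwards to the third clause above. On the way, each u_i remains of the form n\*, and the other arguments change only by limit clauses. The premises are therefore translations of an instance of Ā and of formulas Val(a_n,y_v) or Val(b_n,y_v). By induction these are derivable in Π. By (N1), each y_v equals the index that v represents, so φ holds. The original clause and the limit clauses now derive P.

For (2), we show by strong induction on finite n ≤ N that P\* is derivable whenever P is derivable below n. For each i < n, (N2) and the induction hypothesis make Val(i\*,i) derivable in Π\*, at both sorts. The first two clauses for L reach every tuple of translated indices. Hence each step of a derivation below n can be reproduced in Π\*. ∎

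### B. Numerals from bad arrays

A *bad k-array of length N* in a preorder V is a map f from the strictly increasing k-tuples of numbers below N to V such that

f(n₀,…,n_{k−1}) ≰ f(n₁,…,n_k) whenever n₀ < … < n_k < N.

We may assume k ≥ 2, since an ignored last argument can be added.

Let V be W↑ or (ℕ↑)^d. In the second case a variable z : V stands for d arguments. The array is *local* if, for K = I and K = J, there is a clause body Def_K(ū,z) with the following properties. It may use disjunction, further variables of sort K, and predicates defined by first-order clauses over K. It holds exactly when f(ū) is defined and equals z. In that case it holds using only indices at most u_k.

**Lemma IV.4.** *From a local bad array of length N in V, one can construct an indexed program with numerals of length N.*

*Proof.* Define min types γ_k = V→o and γ_j = (γ_{j+1}→o)→o for 1 ≤ j < k. Introduce predicates

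E_j : I→…→I→γ_j and T_j : J→…→J→γ_j→o,

each with j index arguments ū = u₁,…,u_j. The first has a min type and the second a max type. Their clauses are as follows, where j < k.

```
E_k ū z  ←  Def_I(ū, z)
T_k ū e  ←  Def_J(ū, z) ∧ e z
E_j ū t  ←  v < u₁ ∧ t (E_{j+1} v ū)
T_j ū e  ←  ∀v < u₁. e (T_{j+1} v ū)
```

The last line abbreviates T_j ū e ← T′_j u₁ ū e, where T′_j has a max type and

```
T′_j w ū e  ←  w = 0 ∨ (w = v+1 ∧ e (T_{j+1} v ū) ∧ T′_j v ū e).
```

For increasing j-tuples, write ū′ ⊴ ū if T_j ū (E_j ū′) is derivable. For j = k this says that both values of f are defined and f(ū′) ≤ f(ū). For j < k it says that for every v < u₁ there is v′ < u′₁ with v′ū′ ⊴ vū.

Two facts follow by downward induction on j. First, ū ⊴ ū whenever u_j < N, using only indices at most u_j: choose v′ = v. Second, (n₀,…,n_{j−1}) ⊴ (n₁,…,n_j) fails whenever n₀ < … < n_j. For j = k this is badness, or one of the values is undefined. For j < k choose v = n₀, so that any response v′ < n₀ gives a pair of the same shape. At j = 1 we obtain:

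**(†)** T₁ m (E₁ n) is derivable only if m ≤ n. For n < N, T₁ n (E₁ n) is derivable below n+1.

Thus testing a numeral bounds its value from one side. We store the bound from the other side in an ordinary limit argument. Put

I\* = S→ℕ↓→γ₁→o and J\* = S→ℕ↑→γ₁.

Let ⊥ denote predicates that have only limit clauses, and add:

```
A₀ s y e   ←  s = 0 ∨ (s = 1 ∧ y = 0)
A n s y e  ←  (s = 1 ∧ y = n+1) ∨ (s = 2 ∧ T₁ n e)
B₀ s y t   ←  s = 1
B n s y t  ←  s = 0 ∨ (s = 1 ∧ y = n+1) ∨ (s = 2 ∧ E₁ n t)
Ge x y     ←  x 0 0 ⊥ ∨ (x 2 0 (E₁ n) ∧ y = n+1)
Le x y     ←  y = 0 ∨ (x 0 0 ⊥ ∧ T₁ n (x 2 0) ∧ y = n+1)
```

Here Ge : I\*→ℕ↑→o has a min type and its index variable has sort I. Likewise Le : J\*→ℕ↓→o has a max type and its index variable has sort J. Define

Val_I(x,y) = x 1 y ⊥ ∧ Ge x y and Val_J(x,y) = x 1 y ⊥ ∧ Le x y.

By the limit clauses, a_m 1 y ⊥ is derivable exactly when y ≤ m, and b_m 1 y ⊥ exactly when y ≥ m. It remains to check the opposite inequalities.

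- For a₀ there is nothing to check. Ge a_{m+1} y requires T₁ m (E₁ n) and y ≥ n+1 for some n. By (†), y ≥ m+1.
- Le b₀ y requires y = 0, because b₀ 0 0 ⊥ fails.
- The terms b_{m+1} 2 0 and E₁ m accept the same arguments. So Le b_{m+1} y requires y = 0, or T₁ n (E₁ m) and y ≤ n+1 for some n. By (†), y ≤ m+1.

This proves (N1). For (N2), the numerals a₀ and b₀ are read without any index. For a_{m+1} and b_{m+1}, take n = m in the clauses for Ge and Le, and use (†). ∎

**Proposition IV.5.** *From a local bad array of length N in V and a deterministic counter machine M, one can construct, primitive recursively, an alternating problem without index sorts that is satisfiable if M does not halt, and unsatisfiable if M halts with its counters always below N.*

*Proof.* Extend the program of Lemma IV.4 by the usual clauses for the reachable configurations of M, with one predicate per state and one argument of sort I per counter. Derive Halt from the final state. Apply Lemma IV.3, add *false* ← Halt, and use Proposition II.1. ∎

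The next lemma is proved in Appendix A.

**Lemma IV.6.** *A Presburger-definable preorder that is not a BQO has a Presburger-definable bad k-array of length ω, for some k.*

*Proof of Theorem IV.1.* If W is a BQO, the declared signs are sound. Upsets of W and ℕ are finitely generated, and upsets of their converses are complements of these. So Assumption 1 holds, and Proposition III.3 and Theorem III.2 apply.

Otherwise Lemma IV.6 gives an array of length ω. It is local, with its defining constraint as Def_K. Proposition IV.5 then reduces the halting problem to unsatisfiability. ∎

**Example IV.7 (Rado's order).** Order the pairs i < j of natural numbers by (i,j) ≤ (k,l) if either i = k and j ≤ l, or j < k. This is a WQO [9], and it satisfies Assumption 1. The map f(i,j) = (i,j) is a bad 2-array. For k = 2 the type I\* has order 4, so alternating limit Datalog over this WQO is undecidable already at order 5.

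## V. Complexity over the natural numbers

**Theorem V.1 (Complexity).** *Satisfiability for alternating limit Datalog over ℕ is F_{ε₀}-complete.*

The theorem follows from two lemmas. The second is proved in Appendix B.

**Lemma V.2.** *Given m, one can construct, primitive recursively, the definition of a local bad array of length greater than F_{ε₀}(m) in some (ℕ↑)^d.*

**Lemma V.3.** *Satisfiability for alternating limit Datalog over ℕ belongs to F_{ε₀}.*

*Proof of Lemma V.2.* We use the method of Friedman and Pelupessy [13] for turning descending ordinals into arrays, and then check locality.

*A long descending sequence.* Put α₀ = ω_{m+2}+m and α_{n+1} = α_n[n], stopping when α_{N−1} = 0. Then α_m = ω_{m+2}, and H^{α_n}(n) ≤ H^{α_{n+1}}(n+1) at each step. Hence

F_{ε₀}(m) = H^{α_m}(m) ≤ H⁰(N−1) < N.

Step n adds at most one term ω^e·c to any sum in the hereditary Cantor normal form, and any coefficient it creates is at most n+1. So the coefficients of α_n and the lengths of its sums are at most n+m+2.

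*The array.* For α > β, let p(α,β) be the first position at which their normal forms differ. The term of α at that position has an exponent e(α,β) and a coefficient c(α,β). We claim:

**(‡)** If α > β > γ, p(α,β) ≤ p(β,γ) and c(α,β) ≤ c(β,γ), then e(α,β) > e(β,γ).

Indeed, β has a term at position p(α,β), and it is smaller than the term of α there. If p(β,γ) is a later position, the exponent of β at that position is smaller than e(α,β). If it is the same position, the smaller term has a coefficient at least as large, so it has a smaller exponent.

Define a vector f_j on strictly decreasing j-tuples below ω_j. Put f₁(β) = β. The vector f_{j+1}(β₀,…,β_j) first lists p(β_{i−1},β_i) and c(β_{i−1},β_i) for i = 1,…,j. It continues with

f_j(e(β₀,β₁),…,e(β_{j−1},β_j))

if these exponents strictly decrease, and with the same number of zeros otherwise.

By induction, f_j(β₀,…,β_{j−1}) ≰ f_j(β₁,…,β_j) whenever β₀ > … > β_j. This is clear for j = 1. In a counterexample for j+1, the successive positions and coefficients would be nondecreasing. By (‡) the j+1 exponents would strictly decrease, and they would form a counterexample for j.

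With k = m+3, the map f(n₁,…,n_k) = f_k(α_{n₁},…,α_{n_k}) is therefore a bad array of length N. Its entries are at most n_k+m+2.

*Locality.* For c̄ ∈ {0,…,m+2}^d, let R_c̄(ū,v̄) say that f(ū) is defined, that all v_i ≤ u_k, and that f(ū) = v̄+c̄. The normal form of α_n has height at most k and branching at most n+m+2. So, for fixed m, R_c̄ is decidable in time polynomial in u_k.

The standard simulation of polynomial time in Datalog with a successor relation [14] now defines R_c̄ by first-order clauses over either index sort. Time steps and tape positions are tuples over {0,…,u_k}, a set with at least two elements. Every predicate carries ū and v̄ as parameters, and every variable is constrained to be at most u_k. Take

Def_K(ū,z̄) = ⋁_c̄ (R_c̄(ū,v̄) ∧ z̄ = v̄+c̄).

The machine, its polynomial time bound and the clauses are all primitive recursive in m. ∎

*Proof of Theorem V.1.* Apply Lemma V.2 with m = |M|, and then Proposition IV.5. This reduces the complete problem of Section II-D to unsatisfiability. The class F_{ε₀} is closed under complement, and Lemma V.3 gives membership. ∎

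**Corollary V.4.** *Peano arithmetic proves the termination of no decision procedure for alternating limit Datalog over ℕ. In particular, it does not prove the true statement that every such problem has a resolution refutation or a finite model.*

*Proof.* An algorithm that provably terminates in Peano arithmetic has running time eventually bounded by some F_α with α < ε₀ [15]. No F_{ε₀}-hard problem has such an algorithm, by the strictness of the hierarchy [11, §5]. The second statement asserts that the procedure of Theorem III.2 terminates. ∎

## VI. Related work and further directions

*Limit Datalog.* The limit restriction is due to Kaminski et al. [4], who proved coNP data complexity at first order over ℤ. Its expressive power is studied in [16]. The closest work to ours is [1], from which we take the setting and the parallel search for models and refutations. There, finiteness comes from entwined structures, built by induction on order. Lemma III.5 replaces that construction and also applies when capture is cyclic.

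*Decidability beyond first order.* Other decidable classes restrict the data or the shape of clauses. Examples are higher-order Datalog [17], the simple arithmetic fragment of [3] and higher-order MSL constraints [18]. Monotonicity alone is known to be insufficient: coverability is undecidable for one resettable counter with a stack [19].

*Well-structured systems.* Abdulla and Nylén [20] brought BQOs into verification for their closure properties. Theorem IV.1 gives a setting in which the BQO hypothesis is necessary as well. Appendix B combines two saturation arguments of the kind used for well-structured systems [21]. The correspondence between bad arrays and iterated powersets that underlies (†) is classical [5], [6], [9]. Our contribution there is to show that a program can build these objects from their own predecessors. Earlier F_{ε₀}-complete problems include the verification of priority channel systems [22] and freeze LTL with ordered attributes [23].

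*Future directions.* Our upper bound covers alternating problems over ℕ, and we have not extended it to all polarised problems. We have not determined the complexity at each fixed order, or that of the initial fragment. It would also be interesting to extend Theorem IV.1 beyond Presburger arithmetic.

*Conclusion.* Over a better-quasi-order, alternation of min and max types makes every closure type finite up to equivalence, however closures are nested. For Presburger-definable orders no weaker hypothesis gives decidability, and over ℕ the resulting finite model property is beyond the reach of Peano arithmetic.

## Appendix A. Supplementary materials for Section IV

We consider Presburger-definable preorders on subsets of C × ℤ^d with C finite. Adding a vector leaves the C-coordinate unchanged. The formula x ≤ y is false unless both points lie in the carrier. Arguments similar to the next one are used to eliminate Ramsey quantifiers [24].

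**Lemma A.1.** *Given finitely many Presburger formulas φ(x,y), there is a finite set Δ ⊆ ℤ^d with the following property. Every infinite sequence in C × ℤ^d has a subsequence (y_n), with an associated ray a+nb where b ∈ Δ, such that for each φ and x the truth values of φ(x,y_n) and φ(x,a+nb) are eventually constant and equal.*

*Proof.* Fix the C-coordinates. By quantifier elimination, the formulas are Boolean combinations of congruences modulo some q and inequalities λ(y) ≤ μ(x), for finitely many linear forms λ and affine forms μ. For each realisable pattern of signs of the forms λ, put into Δ one vector of qℤ^d with that pattern.

Pass to a subsequence on which the C-coordinate and the residues modulo q are constant, and each λ is constant or strictly monotone. Take a = y₀, and take b with the sign pattern of y₁−y₀. The ray has the same residues, and each λ has the same finite or infinite limit along it. ∎

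*Proof of Lemma IV.6.* We use induction on d.

*Suppose W is not a WQO.* Apply Lemma A.1 to an infinite bad sequence and the formula x ≤ y. For the resulting subsequence, the set D = {x : x ≤ y_n for almost all n} is definable by means of the ray. By badness, D contains no y_n.

Apply the lemma again to this subsequence, with the formulas x ≤ y and y ∈ W∖D. After discarding an initial segment, we get a ray (z_n) in W∖D such that each x ∉ D lies below only finitely many z_n.

For each n, let m ≥ n be greatest with z_n ≤ z_m. By transitivity, z_m ≰ z_{m′} for all m′ > m. So the definable set of indices m with this last property is infinite. It contains an infinite arithmetic progression, along which (z_n) is a definable bad 1-array.

*Suppose W is a WQO.* It is infinite, since it is not a BQO, so d ≥ 1. Every ideal has a cofinal ascending sequence. By Lemma A.1, it therefore equals

D(a,b) = {x : x ≤ a+nb for almost all n}

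for some a and some b ∈ Δ. If the ideal is not principal, then b ≠ 0. Let i be the first coordinate with b_i ≠ 0. Since D(a,b) = D(a+b,b), we may assume 0 ≤ a_i < |b_i|.

The pairs (a,b) of this form that describe non-principal ideals form a definable subset of C′ × ℤ^{d−1}, for a finite C′. Inclusion of ideals is a definable preorder on it, and by (B3) it is not a BQO. By induction there is a definable bad k-array g of ideals. Define f(n₀,…,n_k) as the least element of

g(n₀,…,n_{k−1}) ∖ g(n₁,…,n_k)

in a fixed definable well-order of C × ℤ^d. The downset g(n₁,…,n_k) contains f(n₁,…,n_{k+1}) and omits f(n₀,…,n_k). So f is a definable bad (k+1)-array. ∎

## Appendix B. Supplementary materials for Section V

We prove Lemma V.3. Replace the head of each goal clause by a new predicate Goal : o. Replace each relational variable outside a head by a new predicate defined to be always true, which is harmless by Lemma III.4. We must decide whether Goal is derivable. The size |Γ| includes the types.

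### A. Continuous semantics

For a sort, let D_τ be the sort itself. For σ = τ₁→…→τ_r→o, let D_σ consist of the monotone maps D_{τ₁} × … × D_{τ_r} → {0,1} that preserve directed joins in their relational arguments. Write ⊑ for the orders, which are pointwise at relational types.

For an interpretation 𝓘 of the predicate symbols, let Φ(𝓘)(X)(ē) = 1 if some clause with head X x̄ has a true body in 𝓘 under a valuation θ with θ(x̄) ⊑ ē. Bodies are continuous in their relational symbols and variables, so Φ is a continuous operator.

Goal is derivable exactly when it holds in the least fixed point μΦ. One direction holds because μΦ satisfies the clauses. For the other, define d ◁ M to mean d ≤ M at sorts. At relational types let it mean that ē ◁ N̄ and d(ē) = 1 imply derivability of M N̄. Application preserves ◁. If 𝓘(X) ◁ X for all X, then Φ(𝓘)(X) ◁ X: instantiate the witnessing clause by θ on sorts and by N̄ on relational variables, and then use the limit clauses. Iterating from the empty interpretation gives μΦ(X) ◁ X.

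A *token* of σ is a tuple (c₁,…,c_r), where c_i is an element of τ_i if that is a sort, and a finite set of tokens of τ_i otherwise. A set of tokens denotes the least element that is true at each of them. As usual, finite sets denote the compact elements, and each element is the directed join of the compact elements below it.

The *norm* of a token is the largest number of sort ℕ↑ or ℕ↓ in it, or 0 if there is none. The number of tokens of norm at most n is bounded primitive recursively in n+|Γ|. Let d|n be generated by the tokens of norm at most n at which d is true. Call d *n-small* if d = d|n. Directly from the definitions:

- **(a)** If d is n-small, so are its partial applications. These do not change if a relational argument e is replaced by e|n, or an argument y : ℕ↑ by min(y,n).
- **(b)** If the relational arguments in ē are n-small and its numbers are at most n, then (d ē)|n ⊑ (d|n) ē.

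**Lemma B.1.** *There is a strictly increasing primitive recursive g with the following property. Let n ≥ |Γ|. Let a clause body be true in 𝓘 under θ, where all symbols and variables of min type have n-small values. Then it is true in 𝓘|g(n) under a valuation θ′ that agrees with θ on S, sends each relational x to θ(x)|g(n), and satisfies*

min(θ(y),n) ≤ θ′(y) ≤ min(θ(y),g(n))

*for each numeric variable y.*

*Proof.* Fix the S-values, and add the conditions y ≥ min(θ(y),n) to the constraint. Choose a numerically minimal solution below θ. By Dickson's lemma the minimal solutions form a finite set. This set has a Presburger definition of size polynomial in n, so quantifier elimination bounds its entries by a primitive recursive g(n).

Every subterm of min type has an n-small value. Indeed, either its head has a min type and (a) applies, or its type is both min and max and so contains no numeric sort.

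First lower the numbers. By induction, no relational subterm decreases. Under a head of min type this follows from (a). Under a head of max type the numeric arguments have sort ℕ↓, so lowering them can only increase the value.

Next truncate the values of all symbols and relational variables at g(n). By induction, a subterm with previous value d now has value at least d|g(n). Under a head of min type, use (a). Under a head of max type, the relational arguments are n-small and so have not decreased, and (b) applies. True atoms therefore stay true. ∎

### B. Reduction to bad sequences

A *fact* is a predicate symbol with a token of its type. It is a *min fact* if the symbol has a min type, and a *max fact* otherwise. A fact a *entails* b if b holds in every interpretation in which a holds. Put a ≤ b if both are min facts and a entails b, or both are max facts and b entails a.

Let n_i = g^i(|Γ|). A sequence a₁,a₂,… is *controlled* if each a_i has norm at most n_i.

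**Lemma B.2.** *Suppose every controlled bad sequence of facts has length at most ℓ, and let R ≥ n_ℓ. Then Goal holds in μΦ exactly when it holds in the least fixed point 𝓙 of 𝓘 ↦ Φ(𝓘)|R.*

*Proof.* Clearly 𝓙 ⊑ μΦ. For the converse we build a controlled bad sequence of min facts that hold in 𝓙.

Suppose U = {a₁,…,a_i} has been built. Fix the predicates of min type at the values generated by U, and iterate Φ from the empty interpretation on the others. Call the limit 𝓘_U. The *stage* of a max fact true in 𝓘_U is the first step of this iteration at which it holds.

We first show 𝓘_U|n_{i+1} ⊑ 𝓙. Let b be a max fact true in 𝓘_U, of norm at most n_j, where j > i. Choose a clause instance that produces b from the preceding stage. By monotonicity we may give its relational variables the values specified by b, which are n_j-small. Lemma B.1 then shows that b follows by one application of Φ from U and from max facts of smaller stage and norm at most n_{j+1}. The new head still entails b, since no number was lowered below n_j.

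Starting with j = i+1 and repeating gives a finite tree. Stages decrease along each branch, so no fact on it entails an earlier one. Appending a branch to a₁,…,a_i thus gives a controlled bad sequence. Hence all facts in the tree have norm at most R. By induction from the leaves, they hold in 𝓙.

Now suppose Φ(𝓘_U) ⋢ 𝓘_U. Then some clause whose head predicate has a min type has an instance with a true body and a false head. Its relational variables have max types, and any that also have min types are 0-small. Apply Lemma B.1 with n = n_i. The new head is a fact a_{i+1} of norm at most n_{i+1}. Its arguments have only decreased, so it is still false in 𝓘_U, and it extends the controlled bad sequence. In particular its norm is at most R. Its body holds in 𝓘_U|n_{i+1}, so a_{i+1} holds in 𝓙.

The construction must stop, and then μΦ ⊑ 𝓘_U. If Goal holds in μΦ, it belongs to U, and so it holds in 𝓙. ∎

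The interpretation 𝓙 can be computed in time primitive recursive in R. There are finitely many facts of norm at most R. Since R-small elements do not distinguish numbers above R, each test in the iteration reduces to a Presburger sentence.

### C. The length of bad sequences

Unfolding the definition, tokens are compared componentwise, by equality on S and by the usual order on numbers. Sets of tokens are compared as follows:

- in a token of a min type, c ≤ c′ if each a ∈ c is below some a′ ∈ c′ (the *Hoare order*);
- in a token of a max type, c ≤ c′ if each a′ ∈ c′ is above some a ∈ c (the *Smyth order*).

The roles min and max alternate on passing to argument types.

Say that a normed preorder Q *reduces* to Q′ if each q ∈ Q is assigned a nonempty finite set ρ(q) ⊆ Q′, with norms at most that of q, so that ρ(q) ≤ ρ(q′) in the Hoare order implies q ≤ q′.

**Lemma B.3.** *At most |Γ| successive reductions lead from the facts to a finite disjoint union of well-orders of type at most ω+|Γ|.*

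*Proof.* Let Tok_j(σ) consist of the tokens whose numeric entries range over the well-order ℕ ∪ {∞_j < … < ∞₁}. They are ordered as above, and infinite entries do not count towards the norm.

We reduce Tok_j(σ) to a disjoint union with one summand for each argument, plus one point that belongs to every ρ(q). Let q = (c₁,…,c_r) have norm n. In summand i, the set ρ(q) contains:

- the element c_i, if τ_i is a sort;
- the members of c_i, in the Hoare case;
- all members of Tok_{j+1}(τ_i) of norm at most n that are above no member of c_i, in the Smyth case.

Only the last case needs checking. Suppose b ∈ c′_i is above no member of c_i. Obtain b̂ by replacing every finite entry of b greater than n by ∞_{j+1}. Structural induction shows that b ≤ b̂, and that a ≤ b is equivalent to a ≤ b̂ for all a ∈ Tok_j(τ_i) of norm at most n. Hence b̂ ∈ ρ(q). No member of ρ(q′) is above b̂, since it would be above b.

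Reductions combine over disjoint unions, and each round lowers the depth of the types. Numeric summands reduce to themselves, and S is a disjoint union of points. ∎

We now give each finite bad sequence s an ordinal rank rk(s) that strictly decreases when s is extended. For a disjoint union of well-orders, take the natural sum, over the summands, of the last entry of s in that summand. If s has no entry there, use the order type of the summand. These ranks are below ω².

Suppose Q reduces to Q′ and ranks are defined for Q′. To each bad s over Q we attach a finite multiset 𝓜(s) of bad sequences over Q′, with this invariant:

> If sq is bad, there is u ∈ 𝓜(s) such that ua is bad for every a ∈ ρ(q).

For the empty s, take just the empty sequence. Obtain 𝓜(sq) by replacing one such u by all ua with a ∈ ρ(q). To check the invariant, let sqq′ be bad. The witness for sq′ either survives or is the replaced u. In the second case, since q ≰ q′, some a ∈ ρ(q) is below no member of ρ(q′), and ua is a witness.

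Let rk(s) be the natural sum of ω^{rk(u)} over u ∈ 𝓜(s). It strictly decreases under extension. The size of 𝓜(s) is at most 1+Σ_{q∈s}|ρ(q)|, bad sequences have no repetitions, and reductions do not increase norms. So bad sequences of facts have ranks below ω_{|Γ|+2}, with coefficients bounded primitive recursively in |Γ| and the largest norm in the sequence.

It follows that there is a strictly increasing primitive recursive h ≥ g, independent of Γ, with this property. For x = h(|Γ|), the prefixes of a controlled bad sequence of length ℓ have ranks β₀ > … > β_ℓ below ω_{x+2}, and the coefficients of β_i are at most h^i(x).

The length function theorem for ordinals [12, Thm. 3.3] bounds the length of such a sequence by the Cichoń function h_{ω_{x+2}}(x). Hence h^ℓ(x) ≤ F_{h,ε₀}(x), where F_{h,α} is the fast-growing hierarchy with base function h. We may therefore take R = F_{h,ε₀}(x) in Lemma B.2.

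For primitive recursive h, computing this value and then running for a time primitive recursive in it stays within the class F_{ε₀} [11, Cor. 4.3, Lem. 4.6, Thm. 5.1]. This proves Lemma V.3. ∎
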